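# Sharp Limits of Online Statistical Inference for Constrained Stochastic Optimization with Adaptive Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic sequential quadratic programming lets the stepsize react to the current sample, provided that it stays in a safeguard interval $[\beta_t,\beta_t+\chi_t]$ with $\beta_t\asymp t^{-\beta}$ and $\chi_t\asymp t^{-\chi}$. Du, Zhu, Wu and Na (2025) proved that random scaling of the averaged iterates gives valid confidence intervals when $\chi>\beta+1/2$. We determine how far this condition can be relaxed. We first show that it is sharp for every procedure that uses only the iterates. We then give a matrix-free correction of the average that restores random scaling inference, with the minimax optimal covariance, whenever $\chi>\beta+1/4$. This second threshold is information-theoretic: no procedure can pass it, even with access to every gradient, Hessian, sketch and stepsize of the run. For infinitely smooth nondegenerate problems the threshold becomes $\min\{\beta+1/4,\,4\beta/3\}$, and analyticity does not lower it further. In each case we also find the optimal rate below the threshold, up to a logarithm in the smooth case.

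## 1 Introduction

Our subject is inference for a local primal–dual solution $s^\star=(x^\star,\lambda^\star)$ of

$$\min_{x\in\mathbb R^d}\ f(x)=\mathbb E[F(x;\xi)]\quad\text{s.t.}\quad c(x)=0,\tag{1}$$

where $c:\mathbb R^d\to\mathbb R^m$. Write $\mathcal L(s;\xi)=F(x;\xi)+\lambda^\top c(x)$, let $\mathcal L(s)$ be its mean, and set $K^\star=\nabla^2\mathcal L(s^\star)$. The offline $M$-estimator is $\sqrt t$-consistent with limiting covariance

$$\Xi^\star=(K^\star)^{-1}\operatorname{cov}(\nabla\mathcal L(s^\star;\xi))(K^\star)^{-1}.$$

This covariance is locally minimax optimal (Duchi and Ruan, 2021; Gao et al., 2025).

The Adaptive Inexact Stochastic SQP (AI-SSQP) method of Na and Mahoney (2025) solves (1) online. It computes a sketched Newton direction and then accepts *any* stepsize in $[\beta_t,\beta_t+\chi_t]$. This freedom accommodates line-search schemes such as that of Berahas et al. (2021). The relative width of the interval is

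$$\epsilon_t=\chi_t/\beta_t\asymp t^{-\gamma},\qquad \gamma=\chi-\beta .$$

Global convergence is known for $\chi>1$, and normality of the last iterate for $\chi>\max\{1,3\beta/2\}$. Du et al. (2025) obtained $\sqrt t$-inference from the averaged iterate by random scaling, under the stronger condition $\chi>\beta+1/2$.

That condition could be a limitation of the proof, of the estimator, or of the information produced by the run. We separate these possibilities. In the table, the exponent $r$ is such that $t^{-r}$ is the best estimation error that can be guaranteed over problems and stepsize rules.

| Data used | Problem class | Optimal exponent | Threshold for $\sqrt t$-inference |
|---|---|---|---|
| iterates | Lipschitz Hessian, or quadratic | $\min\{\frac12,\gamma\}$ | $\chi>\beta+\frac12$ |
| whole run | Lipschitz Hessian | $\min\{\frac12,2\gamma\}$ | $\chi>\beta+\frac14$ |
| whole run | smooth, or analytic | $\min\{\frac12,\max\{2\gamma,\,3\gamma+\frac12-\beta\}\}$ | $\chi>\min\{\beta+\frac14,\frac{4\beta}3\}$ |

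The three rows correspond to our three contributions.

**(i)** For every $\chi\le\beta+1/2$, an explicit stepsize rule makes random scaling undercover. Changing the statistic does not help, because two problems whose solutions differ by order $\epsilon_t$ can generate identical iterates.

**(ii)** A correction costing $O((d+m)^2)$ per step gives efficient estimation and valid random scaling for $\chi>\beta+1/4$. It leaves the optimizer unchanged and needs no extra oracle calls. We prove a matching lower bound: an adaptive rule keeps the iterates at distance of order $\epsilon_t$ from the solution, so the run never samples the region that determines it.

**(iii)** For smooth problems one can extrapolate into that region, using third derivatives learned from the fluctuations of the iterates. An adaptive rule can, however, compress these fluctuations from $\sqrt{\beta_t}$ to $\beta_t/\epsilon_t$. It cannot compress them further, and this balance produces the threshold $4\beta/3$. This row holds up to a logarithm and under a nondegeneracy condition.

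For example, take $\beta=0.9$ and $\chi=1.1$, which the global convergence theory allows. Then no estimator computed from the run can guarantee an error below order $t^{-0.4}$, even on analytic, strongly convex problems.

**Related work on adaptive stepsizes and online inference.** Averaging and random scaling go back to Polyak and Juditsky (1992), Kiefer et al. (2000) and Lee et al. (2022). It is known that a stepsize depending on the current sample can bias a stochastic gradient method (Li and Orabona, 2019; Orvieto et al., 2022). Our question is how much of this bias can be removed afterwards.

The closest threshold result is due to An and Huo (2026). They treat preconditioners chosen *before* the sample is seen, and their tightness statement concerns the hypotheses of their proof. Our lower bounds concern actual runs and arbitrary estimators. Belomestny et al. (2026) also prove lower bounds from a single trajectory, for estimating the covariance under known stepsizes.

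Our correction is a one-step estimator. The idea, and the sufficiency of a pilot converging faster than $t^{-1/4}$, are classical (Robinson, 1988). Related corrections of averaged iterates appear in Bach and Moulines (2013) and Suvorikova et al. (2026). The new point is the matching impossibility result.

Wang et al. (2026) and Ye and Na (2026) remove the covariance inflation caused by sketching through gradient momentum, which Gao et al. (2025) also use. Those methods change the iteration, and our lower bounds do not address them. Our proofs use Le Cam's two-point method (see Tsybakov, 2009) and the regression technique of Lai and Wei (1982).

### 1.1 Organization and notation

Section 2 recalls AI-SSQP. Sections 3, 4 and 5 establish the three rows of the table, and Section 6 concludes. The appendices contain the proofs.

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\lesssim$ hides a constant. We set $\omega_t=s_t-s^\star$. The quantities $\bar s_t,\bar g_t,\bar H_t$ are averages over the indices $0,\dots,t-1$. Finally, $W$ is a standard Brownian motion of the appropriate dimension.

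## 2 Adaptive Inexact Stochastic Sequential Quadratic Programming

From the iterate $s_t=(x_t,\lambda_t)$, the method takes three steps.

**• Step 1: Sample the derivatives.** Draw a fresh $\xi_t$ and compute $g_t=\nabla\mathcal L(s_t;\xi_t)$ and $H_t=\nabla^2\mathcal L(s_t;\xi_t)$. With $G_t=\nabla c(x_t)$, form

$$K_t=\begin{pmatrix}B_t&G_t^\top\\G_t&0\end{pmatrix},\qquad B_t=[\bar H_t]_{xx}+\Delta_t .$$

The regularizer $\Delta_t$ is computed from $s_t$, $G_t$ and the earlier steps.

**• Step 2: Solve the Newton system by sketching.** Let $\Pi(K,S)$ be the orthogonal projector onto the range of $KS$. Draw i.i.d. sketches $S_{t,1},\dots,S_{t,\tau}$, independently of $\xi_t$ and the past. Running $\tau$ sketch-and-project steps from zero returns

$$z_t=-(I-\tilde C_t)K_t^{-1}g_t,\qquad \tilde C_t=\prod_{j=1}^{\tau}\big(I-\Pi(K_t,S_{t,j})\big).\tag{2}$$

The choice $S=I$ gives the exact solver.

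**• Step 3: Choose the stepsize.** Set

$$s_{t+1}=s_t+\bar\alpha_tz_t,\qquad \bar\alpha_t=\beta_t+\chi_tu_t,\qquad u_t\in[0,1].\tag{3}$$

A *rule* specifies $u_t$ as a measurable function of everything computed so far, including $g_t$ and $z_t$. Throughout, $\beta_t=c_\beta(t+1)^{-\beta}$ and $\chi_t=c_\chi(t+1)^{-\chi}$, where $c_\beta,c_\chi>0$, $\beta\in(1/2,1)$ and $\gamma=\chi-\beta>0$.

**Remark 2.1.** The *record* up to time $T$ is $\mathcal R_T=(s_t,g_t,H_t,\{S_{t,j}\}_j,\bar\alpha_t)_{t<T}$. We study procedures that are functions of the record, or of the iterates alone. They may know the rule. They may not query derivatives at other points, since they could then run a second, non-adaptive optimizer.

## 3 Limits of Inference from the Iterates

### 3.1 Assumptions and preliminary results

We work in the setting of Du et al. (2025). Let $\Upsilon\ge1$ be a constant, and let $\mathcal F_{t-1}$ be the history before $\xi_t$ is drawn.

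**Assumption 3.1.** The iterates and $s^\star$ lie in a compact convex set $\mathcal S$. On $\mathcal S$, the quantities $\|s\|$, $\|\nabla\mathcal L\|$, $\|\nabla^2\mathcal L\|$ and the Lipschitz constant of $\nabla^2\mathcal L$ are at most $\Upsilon$. So are $\|K_t^{-1}\|$ and $\|(K^\star)^{-1}\|$.

Du et al. derive the bound on $K_t^{-1}$ from constraint qualification and curvature conditions. We need only the bound itself.

**Assumption 3.2.** On $\mathcal S$, the estimates $\nabla F$ and $\nabla^2F$ are unbiased, and for some $q>2$,

$$\sup_x\mathbb E\|\nabla F(x;\xi)-\nabla f(x)\|^q\le\Upsilon,\qquad \mathbb E\sup_x\|\nabla^2F(x;\xi)\|^2\le\Upsilon .$$

We say the noise has *all moments* if the first bound holds for every $q$, with a constant depending on $q$.

**Assumption 3.3.** For some $\gamma_S>0$ and all $t$, $\mathbb E[\Pi(K_t,S)\mid\mathcal F_{t-1}]\succeq\gamma_SI$.

**Assumption 3.4.** The point $s^\star$ is a regular local solution: it is a KKT point, $\nabla c(x^\star)$ has full row rank, and $\nabla^2_x\mathcal L(s^\star)$ is positive definite on its kernel. For every $\nu>0$,

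$$\mathbb P\big(\|\omega_t\|\le\nu\text{ and }\Delta_t=0\text{ for all }t\ge t_0\big)\to1\quad\text{as }t_0\to\infty .$$

This says that, almost surely, the iterates converge and the regularizer switches off, as in the local analysis of Du et al.

A *run* consists of a problem, a starting point, a solver and a rule. Fix $d,m,\tau$ and the sequences $\beta_t,\chi_t$. A family of runs is *uniform* if Assumptions 3.1–3.3 hold with common constants and the limit in Assumption 3.4 is uniform. Every $O_p$ bound in our theorems holds uniformly over such a family, so the upper and lower bounds refer to the same model.

**Definition 3.5.** A sequence $r_T$ is a *barrier* for the iterates (or the record) if some uniform family has the following property. For every $\eta>0$ there is $h>0$ such that, for all large $T$, the family contains two runs with the same rule for which

- the solutions are at least $hr_T$ apart, and
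- the laws of the iterates (or records) up to time $T$ are within $\eta$ in total variation.

The barrier is *strict* if the pairs can be chosen so that the total variation distance tends to zero and the difference of the solutions, divided by $r_T$, has a nonzero limit.

On one of the two runs, any estimator errs by at least $hr_T/2$ with probability at least $(1-\eta)/2$. A confidence set with coverage $1-p$ on both runs has diameter at least $hr_T$ with probability at least $1-2p-\eta$.

A strict barrier is informative even when $r_T=T^{-1/2}$. If the $\sqrt T$-scaled error of an estimator has a limit law on one sequence of runs, it has a shifted limit law on the other.

All our barriers are realized in the following family.

**Example 3.6.** Let $\Phi\in C^3(\mathbb R)$ satisfy $\frac34\le\Phi''\le\frac54$, $|\Phi'''|\le1$ and $|\Phi'(0)|\le1$. Let $\xi',\xi''$ be independent and centered, with $|\xi'|\le1$ and $|\xi''|\le\frac14$. Take

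$$F(x;\xi)=\Phi(x)+\xi'x+\tfrac12\xi''x^2,\qquad |x_0|\le1,\quad B_0=1,\quad \Delta_t=0\ \ (t\ge1).$$

The *unconstrained version* has $(d,m)=(1,0)$ and the exact solver. The *constrained version* adds a variable $x'$ and the constraint $x'=0$, and starts from $x'_0=\lambda_0=0$. It uses either the exact solver or $\tau$ Kaczmarz steps, in which $S$ is a uniformly random coordinate vector.

The columns of $K_t$ are multiples of distinct coordinate vectors. The added coordinates therefore stay at zero, and we suppress them. In all cases,

$$x_{t+1}=x_t-\bar\alpha_t\iota_tg_t/B_t,\tag{4}$$

where the $\iota_t$ are i.i.d. Bernoulli variables with mean $\bar\iota=1$ (exact solver) or $\bar\iota=1-(2/3)^\tau$ (Kaczmarz).

**Lemma 3.7.** For each version and solver, the runs of Example 3.6 with arbitrary rules form a uniform family.

### 3.2 Sharpness of the condition $\chi>\beta+1/2$

Let $\tilde C^\star$ be the product in (2) with $K^\star$ in place of $K_t$. Define

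$$A=I-\mathbb E\tilde C^\star,\qquad \theta^\star=-(I-\tilde C^\star)(K^\star)^{-1}\nabla\mathcal L(s^\star;\xi),\qquad \bar\Xi^\star=A^{-1}\operatorname{cov}(\theta^\star)A^{-1}.$$

The matrix $A$ is positive definite by Lemma A.2. For $\gamma>1/2$, Du et al. (2025) show that $\sqrt t(\bar s_t-s^\star)\to\mathcal N(0,\bar\Xi^\star)$ in distribution. With $V_t=t^{-2}\sum_{k\le t}k^2(\bar s_k-\bar s_t)(\bar s_k-\bar s_t)^\top$, they also obtain, for nondegenerate directions $w$,

$$\mathsf T_t=\frac{\sqrt t\,w^\top(\bar s_t-s^\star)}{\sqrt{w^\top V_tw}}\ \xrightarrow{d}\ \frac{W(1)}{\{\int_0^1(W(r)-rW(1))^2dr\}^{1/2}}.\tag{5}$$

Their interval covers $w^\top s^\star$ when $|\mathsf T_t|\le U_{1-p/2}$, the $1-p/2$ quantile of this limit. For instance, $U_{0.975}=6.747$.

For a continuous $\phi:\mathbb R^{d+m}\to[0,1]$, define the *bias vector*

$$b=A^{-1}\mathbb E[\phi(\theta^\star)\theta^\star].$$

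Suppose $w^\top\bar\Xi^\star w>0$. Then $w^\top A^{-1}\theta^\star$ is centered and nondegenerate, so $\phi(z)=\min\{1,(w^\top A^{-1}z)_+\}$ gives $w^\top b>0$. A biasing rule therefore exists for every problem and every such direction.

**Theorem 3.8.** Let Assumptions 3.1–3.4 hold. In (b) and (c), suppose $w^\top b\ne0$.

(a) For every rule, $\bar s_t-s^\star=O_p(t^{-1/2}+t^{-\gamma})$.

(b) Let $\gamma\le1/2$ and $u_t=(\epsilon_{j!}/\epsilon_t)\phi(z_t)$ for $(j-1)!\le t<j!$. Along $t=j!$, the coverage of the random scaling interval converges to a number below $1-p$. This number is zero if $\gamma<1/2$.

(c) Let $\gamma<1/2$ and $u_t=\phi(z_t)$. Then $|\mathsf T_t|\to\gamma^{-1}\sqrt{3(3-2\gamma)(3-\gamma)/2}$ in probability. In particular, for $\gamma\le0.42$ the coverage of the 95% interval tends to zero.

So averaging can invalidate inference in the window $\max\{1,3\beta/2\}<\chi\le\beta+1/2$, where the last iterate is still asymptotically normal. The next theorem shows that no other function of the iterates does better than the average.

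**Theorem 3.9.** The sequence $T^{-\gamma}$ is a strict barrier for the iterates. It is realized by quadratic objectives and one rule that does not depend on $T$.

## 4 Online Statistical Inference

The sampled gradients reveal the bias of the average, so we can correct it. Starting from $D_0=0$, set

$$D_t=D_{t-1}-\frac{\bar H_t(\bar H_tD_{t-1}+t\bar g_t)}{1+\|\bar H_t\|_F^2},\qquad \hat s_t=\bar s_t+D_t/t.\tag{6}$$

This is one Landweber step per sample for the system $\bar H_tD=-t\bar g_t$. It uses two matrix–vector products, and it involves no inversion and no tuning parameter. Define $\hat V_t$ as $V_t$ with $\hat s_k$ in place of $\bar s_k$. It is computed online from the running sums of $k^2\hat s_k$ and $k^2\hat s_k\hat s_k^\top$.

**Theorem 4.1.** Under Assumptions 3.1–3.4 and for every rule,

$$\hat s_t-s^\star=O_p(t^{-1/2}+t^{-2\gamma}).$$

If $\chi>\beta+1/4$, then

$$\frac{\lfloor rt\rfloor}{\sqrt t}\,(\hat s_{\lfloor rt\rfloor}-s^\star)\Longrightarrow(\Xi^\star)^{1/2}W(r),\qquad r\in[0,1],$$

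and (5) holds for $(\hat s_t,\hat V_t)$ whenever $w^\top\Xi^\star w>0$.

The critical values, the moment conditions and the order of the cost are those of Du et al. (2025). The admissible relative width grows from $t^{-1/2}$ to $t^{-1/4}$, and the covariance is $\Xi^\star$ instead of the larger $\bar\Xi^\star$.

For an offline problem one could iterate the correction and tolerate slower pilots. Here this is impossible, because further derivative evaluations near $x^\star$ are missing from the record. The obstruction is present around general problems, under fixed memoryless rules.

**Theorem 4.2.** Let $\chi\le\beta+1/4$. Consider a run with $u_t=\phi(z_t)$ that satisfies Assumptions 3.1–3.4 with all moments. Suppose that $s^\star$ is interior to $\mathcal S$, that the primal part $b_x$ of $b$ is nonzero, and that $\mathbb P(x_t=x^\star)=0$ for every $t$. Fix $\kappa>0$ and $w$ with $w^\top\Xi^\star w>0$.

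Then there are deterministic smooth functions $\psi_T$, with $\|\nabla^3\psi_T\|\le\kappa$ and $\psi_T\to0$ in $C^2$, such that the following hold.

(a) For large $T$, the problem with loss $F+\psi_T$ has exactly one KKT point $s_T^\star$ in a fixed neighborhood of $s^\star$. It is a regular local solution, and $T^{2\gamma}w^\top(s_T^\star-s^\star)$ has a positive limit.

(b) When driven by the same samples and sketches, the two problems produce the same record $\mathcal R_T$ with probability tending to one.

The construction can be carried out within Example 3.6. Hence $T^{-2\gamma}$ is a strict barrier for the record.

Thus (6) attains the optimal rate for every $\gamma$, and the inequality $\chi>\beta+1/4$ cannot be weakened even to an equality.

## 5 The Effect of Higher Smoothness

The perturbations in Theorem 4.2 have growing fourth derivatives, so one may hope that smoothness removes the obstruction. It does so only in part.

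**Theorem 5.1.** Let $\mathcal I_T=\sum_{t=1}^Tt^{-2(\beta-\gamma)}$. The sequence

$$\frac{T^{-2\gamma}}{\sqrt{\mathcal I_T}}\asymp\begin{cases}T^{-2\gamma},&\gamma<\beta-1/2,\\ T^{-2\gamma}/\sqrt{\log T},&\gamma=\beta-1/2,\\ T^{-(3\gamma+1/2-\beta)},&\gamma>\beta-1/2,\end{cases}$$

is a barrier for the record. It is realized in Example 3.6 by entire functions $\Phi$ with $|\Phi^{(j)}|\le1/4$ on $\mathbb R$ for all $j\ge3$. In particular, uniformly $\sqrt T$-consistent estimation is impossible when $\chi<\min\{\beta+1/4,4\beta/3\}$.

The rule in this theorem depends on the horizon. It takes the long step exactly when the direction points toward a target at distance of order $\epsilon_T$ from the solution.

For $\gamma\le\beta-1/2$, and for $\gamma>1/4$, the estimator (6) already attains the exponent in the third row of the table. The remaining range needs a different estimator and one more assumption.

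**Assumption 5.2.** The noise has all moments, and the derivatives of $\mathcal L$ of each order are bounded on $\mathcal S$. There are $\sigma_0,\nu_0>0$ such that $\operatorname{cov}(z_t\mid\mathcal F_{t-1})\succeq\sigma_0^2I$ whenever $\|\omega_t\|+\|K_t-K^\star\|\le\nu_0$. In a family, these constants are common to all runs.

For a single run, the covariance condition follows from $\bar\Xi^\star\succ0$ by continuity. The unconstrained runs in the proof of Theorem 5.1 satisfy the whole assumption.

Fix an integer $k\ge1$ with $2\gamma(k+1)>1$. Regress each entry of $H_t$, $t<T$, on the monomials in $s_t$ of degree at most $k$, using ridge penalty one. Call the fitted matrix polynomial $\hat H(\cdot)$. Let $\tilde s_T$ solve the linear equation

$$\sum_{t<T}\{g_t+J_t(s-s_t)\}=0,\qquad J_t=\hat H\big((s_t+\hat s_T)/2\big).\tag{7}$$

If the system is singular, set $\tilde s_T=\hat s_T$.

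**Theorem 5.3.** Let Assumptions 3.1–3.4 and 5.2 hold, and let $\beta-1/2<\gamma\le1/4$. For every rule,

$$\tilde s_T-s^\star=O_p\big(T^{-1/2}+T^{-(3\gamma+1/2-\beta)}\log T\big).$$

If also $\chi>4\beta/3$, then $\sqrt T(\tilde s_T-s^\star)\xrightarrow{d}\mathcal N(0,\Xi^\star)$.

The conditions $\beta/3<\gamma\le1/4$ imply $\gamma>\beta-1/2$. Theorems 4.1 and 5.3 therefore cover every $\chi>\min\{\beta+1/4,4\beta/3\}$. Smoothness lowers the threshold exactly when $\beta<3/4$.

## 6 Conclusion and Future Work

The condition $\chi>\beta+1/2$ is the exact limit for inference from the iterates of AI-SSQP. Reusing the sampled derivatives moves the limit to $\beta+1/4$ at the same order of cost. Beyond that point, only extra smoothness helps, and only down to $4\beta/3$.

In the smooth case we have not settled the logarithmic factor or the behavior exactly at the threshold. Assumption 5.2 excludes the exact solver when $m\ge1$, and the estimator (7) is not matrix-free. Our lower bounds are also worst-case over rules, so a particular line search may tolerate a wider interval. Finding the corresponding limits for methods with gradient momentum is a natural next step.

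## Appendix A. Preparation Lemmas and Preliminaries

Let $\delta_t=(t+1)^{-\min\{\beta/2,\gamma\}}$ and $C_t=\mathbb E[\tilde C_t\mid\mathcal F_{t-1}]=(I-\mathbb E[\Pi(K_t,S)\mid\mathcal F_{t-1}])^\tau$. By independence,

$$z_t=-A_t\omega_t+\theta_t,\qquad A_t=(I-C_t)K_t^{-1}\int_0^1\nabla^2\mathcal L(s^\star+r\omega_t)\,dr,\tag{A.1}$$

where $\theta_t$ is a martingale difference. The matrices $A_t$ are bounded, and $g_t,z_t,\theta_t$ have bounded conditional $q$th moments.

Define the martingales

$$M_k=\sum_{i<k}\big(g_i-\nabla\mathcal L(s_i)\big),\qquad N_k=\sum_{i<k}\big(H_i-\nabla^2\mathcal L(s_i)\big).$$

Doob's inequality on each block $2^j\le k<2^{j+1}$ gives

$$\mathbb E\max_{k\le t}\frac{\|M_k\|^2+\|N_k\|^2}{k}\lesssim\log(2t),\qquad \mathbb E\sup_{k\ge t}\frac{\|N_k\|^2}{k^2}\lesssim\frac1t.\tag{A.2}$$

We begin with a variant of the lemma of Chung (1954).

**Lemma A.1.** Let $c_0>0$, $\kappa\ge0$ and $\varrho_t=(t+1)^{-\kappa}$. Let $t_0$ be sufficiently large in terms of $c_0$ and $\kappa$. Suppose nonnegative sequences satisfy $y_{t+1}\le(1-c_0\beta_t)y_t+\beta_th_t$ for $t\ge t_0$. Then

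$$\sup_{t\ge t_0}\frac{y_t}{\varrho_t}\le\frac{y_{t_0}}{\varrho_{t_0}}+\frac4{c_0}\sup_{t\ge t_0}\frac{h_t}{\varrho_t}.$$

If $h_t=o(\varrho_t)$, then $y_t=o(\varrho_t)$.

*Proof.* Since $\varrho_t/\varrho_{t+1}=1+o(\beta_t)$,

$$y_{t+1}/\varrho_{t+1}\le(1-c_0\beta_t/2)\,y_t/\varrho_t+2\beta_th_t/\varrho_t .$$

The right side is a convex combination of $y_t/\varrho_t$ and $4h_t/(c_0\varrho_t)$. Both claims follow, the second because $\sum_t\beta_t=\infty$. ∎

**Lemma A.2.** Under Assumptions 3.1–3.4,

$$\|\bar H_t-K^\star\|\lesssim\frac{\|N_t\|}t+\frac1t\sum_{i<t}\|\omega_i\|.\tag{A.3}$$

When $\Delta_t=0$, we also have

$$\|K_t-K^\star\|+\|A_t-A\|\lesssim\|\bar H_t-K^\star\|+\|\omega_t\|.\tag{A.4}$$

The suprema over $t\ge t_0$ of the left sides tend to zero in probability as $t_0\to\infty$, uniformly over a uniform family. Moreover, $A\succeq\gamma_SI$.

*Proof.* Lipschitz continuity gives (A.3) and the bound on $K_t-K^\star$.

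Let $K,K'$ be invertible, $\Pi=\Pi(K,S)$ and $\Pi'=\Pi(K',S)$. For $v$ in the range of $S$ we have $(I-\Pi')Kv=(I-\Pi')(K-K')v$. Hence $\|(I-\Pi')\Pi\|\le\|K^{-1}\|\|K-K'\|$. The identity $\Pi-\Pi'=(I-\Pi')\Pi-\Pi'(I-\Pi)$ and symmetry give

$$\|\Pi-\Pi'\|\le(\|K^{-1}\|+\|K'^{-1}\|)\,\|K-K'\|.\tag{A.5}$$

Thus $\|I-C_t-A\|\lesssim\|K_t-K^\star\|$, and (A.4) follows from (A.1).

On the event of Assumption 3.4 with parameters $(\nu,t_1)$, the average in (A.3) is at most $\nu+2\Upsilon t_1/t$. Together with (A.2), this proves the uniform convergence. Passing to the limit in Assumption 3.3 gives $\mathbb E\,\Pi(K^\star,S)\succeq\gamma_SI$, and so $A\succeq\gamma_SI$. ∎

Define the event

$$\mathcal G=\Big\{\Delta_t=0,\ \ \|A_t-A\|\le\frac{\gamma_S}2,\ \ \|\bar H_t-K^\star\|\le\frac1{2\Upsilon}\ \text{ for all }t\ge t_0\Big\}.$$

Its probability tends to one uniformly as $t_0\to\infty$. Moment bounds on $\mathcal G$, with constants depending on $t_0$, therefore imply uniform bounds in probability.

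**Lemma A.3.** Let Assumptions 3.1 and 3.2 hold. Let $\mathcal E$ be an event on which $A_t+A_t^\top\succeq2c_0I$ for all $t\ge t_0$, where $c_0>0$. Then

$$\mathbb E[\|\omega_t\|^2\mathbf 1_{\mathcal E}]\lesssim\delta_t^2 .$$

If the noise has all moments, $0\le\kappa\le\gamma$ and $\kappa<\beta/2$, then $\mathbb E[\sup_t(t+1)^\kappa\|\omega_t\|\mathbf 1_{\mathcal E}]\lesssim1$.

*Proof.* We may enlarge $t_0$. Let $\mu_t=\mathbb E[u_tz_t\mid\mathcal F_{t-1}]$, which is bounded. Let $\zeta_t=\theta_t+\epsilon_t(u_tz_t-\mu_t)$, a martingale difference with bounded $q$th moments. Then

$$\omega_{t+1}=(I-\beta_tA_t)\omega_t+\chi_t\mu_t+\beta_t\zeta_t .$$

Set $Z_{t_0}=0$ and $Z_{t+1}=(1-\beta_t)Z_t+\beta_t\zeta_t$. The inequalities of Burkholder and Minkowski give $\|Z_t\|_{L^q}^2\lesssim v_t$, where $v_{t_0}=0$ and $v_{t+1}=(1-\beta_t)^2v_t+\beta_t^2$. By Lemma A.1, $v_t\lesssim\beta_t$. If the noise has all moments, summing $q$th powers for large $q$ gives

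$$\mathbb E\sup_t(t+1)^\kappa\|Z_t\|\lesssim1\qquad\text{for every }\kappa<\beta/2.\tag{A.6}$$

The difference $y_t=\omega_t-Z_t$ satisfies

$$y_{t+1}=(I-\beta_tA_t)y_t+\beta_t(I-A_t)Z_t+\chi_t\mu_t.\tag{A.7}$$

On $\mathcal E$ we have $\|I-\beta_tA_t\|\le1-c_0\beta_t/2$. Hence, for a constant $c_1$,

$$\|y_{t+1}\|\mathbf 1_{\mathcal E}\le(1-c_0\beta_t/2)\|y_t\|\mathbf 1_{\mathcal E}+c_1\beta_t(\|Z_t\|+\epsilon_t).$$

For the first claim, apply Lemma A.1 to the $L^2$ norms. For the second, apply it pathwise and use (A.6). ∎

Taking $\mathcal E=\mathcal G$ and using (A.3) and (A.4), we obtain

$$\mathbb E\big[(\|\omega_t\|^2+\|A_t-A\|^2)\mathbf 1_{\mathcal G}\big]\lesssim\delta_t^2.\tag{A.8}$$

**Lemma A.4.** Consider a single run under Assumptions 3.1–3.4. Almost surely, $\mathbb E[\phi(z_t)z_t\mid\mathcal F_{t-1}]\to Ab$. Moreover,

$$t^{-1/2}(K^\star)^{-1}M_{\lfloor rt\rfloor}\Longrightarrow(\Xi^\star)^{1/2}W(r),\qquad t^{-1/2}A^{-1}\sum_{i<\lfloor rt\rfloor}\theta_i\Longrightarrow(\bar\Xi^\star)^{1/2}W(r).$$

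*Proof.* By Lemma A.2, $(s_t,K_t)\to(s^\star,K^\star)$ almost surely. For a fixed sample and fixed sketches, $g_t$ and $z_t$ are continuous functions of $(s_t,K_t)$, by (A.5). They are dominated by a multiple of $1+\|\nabla F(x^\star;\xi)\|+\sup_x\|\nabla^2F(x;\xi)\|$, which is square integrable.

Dominated convergence gives the first claim. It also shows that the conditional covariances of $g_t$ and $z_t$ converge to $\operatorname{cov}(\nabla\mathcal L(s^\star;\xi))$ and $\operatorname{cov}(\theta^\star)$.

We now apply the martingale functional CLT (Hall and Heyde, 1980, Chapter 4) in the following form. If martingale differences have bounded $q$th moments for some $q>2$, and their conditional covariances converge almost surely to a constant matrix $\Sigma$, then their normalized partial sums converge weakly to $\Sigma^{1/2}W$. ∎

## Appendix B. Proofs of Main Theorems

### B.1 Proof of Theorem 3.8

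Let $r_t=\sqrt t+t^{1-\gamma}$. Call a sequence $(R_k)$ *negligible* if $\|R_t\|^2+t^{-1}\sum_{k\le t}\|R_k\|^2=o_p(r_t^2)$. Dividing (3) by $\beta_i$, using (A.1) and summing gives

$$A\sum_{i<k}\omega_i=\sum_{i<k}\theta_i+\sum_{i<k}\epsilon_iu_iz_i+\sum_{i<k}(A-A_i)\omega_i-\sum_{i<k}\frac{\omega_{i+1}-\omega_i}{\beta_i}.\tag{B.1}$$

By (A.8), the third sum is $O_p(t\delta_t^2)$ uniformly in $k\le t$. The fourth sum equals

$$\frac{\omega_k}{\beta_{k-1}}-\frac{\omega_0}{\beta_0}-\sum_{i=1}^{k-1}\Big(\frac1{\beta_i}-\frac1{\beta_{i-1}}\Big)\omega_i .$$

Its $L^2$ norm on $\mathcal G$ is $O(t^\beta\delta_t)$ for every $k\le t$. Both $t\delta_t^2$ and $t^\beta\delta_t$ are $o(r_t)$, so these two sums are negligible.

**• Proof of (a).** At $k=t$, the first two sums in (B.1) have $L^1$ norm $O(r_t)$. Dividing by $t$ gives the claim.

For (b) and (c), write $u_i=a_i\phi(z_i)$ with deterministic $a_i\in[0,1]$. The martingale part of the second sum has variance $O(\sum_{i<t}\epsilon_i^2)=o(t)$. By Lemma A.4, its predictable part is $Ab\sum_{i<k}a_i\epsilon_i+o(r_t)$ almost surely, uniformly in $k\le t$. Therefore

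$$\Sigma_k:=w^\top\sum_{i<k}\omega_i=w^\top A^{-1}\sum_{i<k}\theta_i+w^\top b\sum_{i<k}a_i\epsilon_i+\text{negligible}.\tag{B.2}$$

In this notation,

$$\mathsf T_t=\Sigma_t\Big/\Big\{\frac1t\sum_{k\le t}\Big(\Sigma_k-\frac kt\Sigma_t\Big)^2\Big\}^{1/2}.$$

**• Proof of (b).** Let $t=j!$. The indices below $(j-1)!$ contribute $o(t\epsilon_t)$, so $\sum_{i<k}a_i\epsilon_i=k\epsilon_t+o(t\epsilon_t)$ uniformly in $k\le t$. This linear drift cancels in the denominator of $\mathsf T_t$.

If $\gamma<1/2$, the numerator is $t\epsilon_t(w^\top b+o_p(1))$ and the denominator is $o_p(t\epsilon_t)$. The coverage tends to zero.

If $\gamma=1/2$, note that $w^\top b\ne0$ forces $\sigma^2:=w^\top\bar\Xi^\star w>0$. By Lemma A.4, $\mathsf T_t$ converges in law to $(W(1)+h)/R$. Here $h=c_\chi w^\top b/(c_\beta\sigma)\ne0$, and $R$ is the denominator in the limit (5). The variable $R$ is positive and independent of $W(1)$. A nonzero shift strictly decreases the standard Gaussian probability of every bounded symmetric interval of positive length. Conditioning on $R$ shows that the limiting coverage is below $1-p$.

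**• Proof of (c).** Now $\sum_{i<k}\epsilon_i=t\epsilon_t\{(k/t)^{1-\gamma}/(1-\gamma)+o(1)\}$ uniformly in $k\le t$, and this term dominates (B.2). Hence, in probability,

$$\mathsf T_t^{-2}\to\int_0^1(r^{1-\gamma}-r)^2dr=\frac{2\gamma^2}{3(3-2\gamma)(3-\gamma)}.$$

The limit of $|\mathsf T_t|$ decreases in $\gamma$ and exceeds $6.88$ at $\gamma=0.42$. ∎

### B.2 Proof of Theorem 3.9

In Example 3.6, take $\Phi(x)=(x-v)^2/2$ with $|v|<1$. Let $\xi'$ be uniform on $\{-1,1\}$ and let $\xi''=0$. Then $B_t=1$ and $g_t=x_t+\xi_t'-v$. A rule can read off $\xi'_t=\operatorname{sign}(g_t-x_t)$ without knowing $v$.

Choose $\kappa\in[1/3,2/3]$ such that $\alpha_t^0:=\beta_t+\kappa\chi_t\ne1$ for all $t$. Use the rule

$$\bar\alpha_t=\operatorname{Proj}_{[\beta_t,\beta_t+\chi_t]}\Big(\alpha_t^0\,\frac{x_t+\xi'_t}{g_t}\Big),$$

with $\bar\alpha_t=\alpha^0_t$ if $g_t=0$. When the projection is inactive, (4) becomes

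$$x_{t+1}=x_t-\alpha_t^0\iota_t(x_t+\xi'_t),\tag{B.3}$$

which does not involve $v$. Let $x_t^0$ be the iterates for $v=0$. They always follow (B.3).

For each of the countably many finite noise histories, $x_t^0$ is a nonconstant affine function of $x_0$. We can therefore fix $x_0\in(0,1)$ such that $x_t^0\ne\pm1$ for all $t$ and all histories.

Put $c_1=1/(6+6\epsilon_0)$. If $|v|\le c_1\epsilon_t|x_t+\xi'_t|$, then

$$\alpha_t^0\Big|\frac{x_t+\xi_t'}{g_t}-1\Big|\le(1+\epsilon_0)\beta_t\cdot2c_1\epsilon_t=\frac{\chi_t}3,$$

so the projection is inactive.

Take $v_T=c_1\epsilon_T/2$, and drive the runs $v=0$ and $v=v_T$ by the same noise. By induction, their iterates agree up to time $T$ on the event

$$\big\{\epsilon_t|x_t^0+\xi'_t|\ge\epsilon_T/2\ \text{ for all }t<T\big\}.$$

By Lemma 3.7, almost surely $|x_t^0|\le1/2$ for all but finitely many $t$, and at those times the inequality holds. At each exceptional time the left side is positive, so the inequality holds once $T$ is large. The probability of the event therefore tends to one, while the solutions differ by $c_1\epsilon_T/2$. ∎

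### B.3 Proof of Theorem 4.1

Let $Y_k=k\bar g_k$, $Q_k=\sum_{i<k}\|\omega_i\|^2$ and $e_k=D_k+(K^\star)^{-1}Y_k$. Taylor's formula gives $Y_k=M_k+K^\star\sum_{i<k}\omega_i+O(Q_k)$. Hence

$$k(\hat s_k-s^\star)=-(K^\star)^{-1}M_k+O(Q_k)+e_k.\tag{B.4}$$

By (A.8), $Q_t=O_p(t\delta_t^2)$. It remains to bound $e_k$.

Write $\Omega_k=\bar H_k/(1+\|\bar H_k\|_F^2)$. From (6),

$$e_k=(I-\Omega_k\bar H_k)\big(e_{k-1}+(K^\star)^{-1}g_{k-1}\big)+\Omega_k(\bar H_k-K^\star)(K^\star)^{-1}Y_k .$$

We always have $\|\Omega_k\|\le1$ and $\|I-\Omega_k\bar H_k\|\le1$. On $\mathcal G$ and for $k\ge t_0$, the singular values of the symmetric matrix $\bar H_k$ lie in $[1/(2\Upsilon),2\Upsilon]$. For these $k$, the norm $\|I-\Omega_k\bar H_k\|$ is bounded by a constant below one. Thus, on $\mathcal G$,

$$\max_{k\le t}\|e_k\|\lesssim\max_{k<t}\|g_k\|+\max_{k\le t}\|\bar H_k-K^\star\|\,\|Y_k\| .$$

The first maximum is $O_p(t^{1/q})$. For the second, (A.3) and the Cauchy–Schwarz inequality give

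$$\|\bar H_k-K^\star\|\|Y_k\|\lesssim\frac{(\|N_k\|+\sqrt{kQ_k})(\|M_k\|+\sqrt{kQ_k})}k\lesssim\frac{\|M_k\|^2+\|N_k\|^2}k+Q_k .$$

Combining this with (A.2) and (B.4),

$$\max_{k\le t}\big\|k(\hat s_k-s^\star)+(K^\star)^{-1}M_k\big\|=O_p\big(t\delta_t^2+t^{1/q}\big).$$

Since $M_t=O_p(\sqrt t)$ and $\beta>1/2$, the rate follows.

If $\gamma>1/4$, the right side is $o_p(\sqrt t)$, and Lemma A.4 gives the functional limit. The statistic has the form displayed after (B.2), with $\Sigma_k=k\,w^\top(\hat s_k-s^\star)$. The continuous mapping theorem then gives (5). ∎

### B.4 Proof of Theorem 4.2

**• The iterates avoid the solution.** We claim that $\omega_t/\epsilon_t\to b$ almost surely. Since $\gamma\le1/4<\beta/2$, the bound (A.6) gives $Z_t=o(\epsilon_t)$. Put $y'_t=\omega_t-Z_t-\epsilon_tb$. By (A.7),

$$y'_{t+1}=(I-\beta_tA_t)y'_t+\beta_t(I-A_t)Z_t+\chi_t(\mu_t-A_tb)+(\epsilon_t-\epsilon_{t+1})b .$$

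Lemmas A.2 and A.4 give $A_t\to A$ and $\mu_t\to Ab$. Also, $\epsilon_t-\epsilon_{t+1}=O(\epsilon_t/t)$. The last three terms are therefore $o(\beta_t\epsilon_t)$. Lemma A.1, applied pathwise, proves the claim.

Let $r_T=\|b_x\|\epsilon_T/2$. Almost surely, $\|x_t-x^\star\|>\|b_x\|\epsilon_t/2$ for all but finitely many $t$, and $x_t\ne x^\star$ at the remaining times. Consequently,

$$\mathbb P\big(\|x_t-x^\star\|>r_T\text{ for all }t<T\big)\to1.\tag{B.5}$$

**• The perturbation.** Let $v$ be the primal part of $(K^\star)^{-1}w$. It is nonzero because $w^\top\Xi^\star w>0$. Choose a smooth $\psi$, supported in the unit ball, with $\psi(y)=-\kappa_1v^\top y$ for $\|y\|\le1/2$. By scaling, we can take $\kappa_1>0$ so small that $\|\nabla^3\psi\|\le\kappa$. Set

$$\psi_T(x)=r_T^3\,\psi\big((x-x^\star)/r_T\big).$$

Then $\|\nabla^3\psi_T\|\le\kappa$ and $\psi_T\to0$ in $C^2$. On the event in (B.5), induction on $t$ shows that both runs compute the same quantities. This proves (b).

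For $\|x-x^\star\|<r_T/2$, the perturbed KKT equation is $\nabla\mathcal L(s)=\kappa_1r_T^2(v,0)$. By the inverse function theorem, this equation has a solution

$$s_T^\star=s^\star+\kappa_1r_T^2(K^\star)^{-1}(v,0)+O(r_T^4),$$

which lies in that region for large $T$. Thus $w^\top(s_T^\star-s^\star)=\kappa_1\|v\|^2r_T^2+O(r_T^4)$. Regularity of $s_T^\star$ follows by continuity.

On a small fixed ball around $s^\star$, the perturbed Hessian is within $1/(2\Upsilon)$ of $K^\star$ for large $T$. The perturbed gradient is therefore injective on that ball. This proves (a).

**• Realization in Example 3.6.** Take $\Phi(x)=x^2/2$, $x_0=1$, $\xi''=0$ and $\xi'$ uniform on $[-1,1]$. Let $\phi(z)=\min\{1,z_+\}$, applied to the first coordinate. Then $b_x\ne0$.

Each step either leaves $x_t$ unchanged or makes $x_{t+1}$ a strictly monotone function of $\xi'_t$. Hence $\mathbb P(x_t=0)=0$ for all $t$. With $\kappa=1$ and $T$ large, $\Phi+\psi_T$ also belongs to Example 3.6. Lemma 3.7 shows that these runs form a uniform family. ∎

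### B.5 Proof of Theorem 5.1

In Example 3.6, let $\xi'$ and $4\xi''$ have the density $\cos^2(\pi y/2)\mathbf 1_{\{|y|\le1\}}$. This density is symmetric and continuously differentiable, and it has finite Fisher information.

Let $\mu_+=\mathbb E(\xi')_+$. Take $T$ so large that $\epsilon_T\le1$, and put $a=\mu_+\epsilon_T/4$. Consider the objectives and the rule given by

$$\Phi_v'(x)=x+v\{1-\cos(x-a)\},\quad v\in[0,\tfrac14],\qquad u_t=\mathbf 1\{(x_t-a)g_t>0\}.$$

The rule does not depend on $v$. Write $y_t=x_t-a$. The next lemma shows that the rule holds the iterates close to $a$.

**Lemma B.1.** Uniformly in $v$ and $T$, $\sum_{t<T}\mathbb E_vy_t^2\lesssim\mathcal I_T$.

The record is a function of the sketches and the pairs $o_t=(g_t-x_tH_t,\,H_t)$, and this function does not depend on $v$. Given the past,

$$o_t=(\xi'_t,\ 1+\xi''_t)+v\,(1-\cos y_t-x_t\sin y_t,\ \sin y_t).$$

Since $x_t$ is bounded, the vector multiplying $v$ has norm $O(|y_t|)$.

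Let $p_v$ be the density of $(o_t)_{t<T}$ given the sketches. It is a product of shifted noise densities and is continuously differentiable in $v$. Its score is a sum of martingale differences with conditional variances $O(y_t^2)$. By Lemma B.1, the Fisher information is $O(\mathcal I_T)$.

The derivative $\partial_vp_v$ vanishes wherever $p_v$ does. The Cauchy–Schwarz inequality therefore gives $\int|\partial_vp_v|\lesssim\sqrt{\mathcal I_T}$, where the integral includes the sketches. Integrating in $v$, the laws of the records satisfy

$$\mathrm{TV}(\mathbb P_0,\mathbb P_v)\le c_2v\sqrt{\mathcal I_T}$$

for a constant $c_2$. Given $\eta$, choose $v=\min\{1/4,\eta/c_2\}/\sqrt{\mathcal I_T}$.

The minimizer of $\Phi_0$ is $0$. Since $\Phi_v''\le5/4$ and $a\le1/4$, the minimizer of $\Phi_v$ has absolute value at least

$$\tfrac45\Phi_v'(0)=\tfrac45v(1-\cos a)\ge va^2/4\asymp T^{-2\gamma}/\sqrt{\mathcal I_T}.$$

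This proves that the sequence is a barrier. It is of larger order than $T^{-1/2}$ when $\gamma<\min\{1/4,\beta/3\}$. ∎

### B.6 Proof of Theorem 5.3

Since $\gamma<\beta/2$, Lemma A.3 gives $\sup_t\|\omega_t\|/\epsilon_t=O_p(1)$. Theorem 4.1 gives $\hat s_T-s^\star=O_p(\epsilon_T^2)$. Put

$$\rho_T=\frac{\epsilon_T\log T}{\sqrt T\beta_T}.$$

The conditions $\gamma>\beta-1/2$, $\beta>1/2$ and $2\gamma<\beta$ imply, respectively,

$$\rho_T\to0,\qquad \epsilon_T\sqrt{\log T}\lesssim\rho_T,\qquad \sqrt{(\log T)/T}\lesssim\rho_T\epsilon_T.\tag{B.6}$$

**• The fit along the path.** Fix an entry of the Hessian. Let $\varphi(s)$ be the vector of monomials and $\varphi_t=\varphi(s_t)$. Let $\vartheta^\top\varphi$ be the degree-$k$ Taylor polynomial of that entry at $s^\star$, so that $\|\vartheta\|\lesssim1$.

The observed entry is $\vartheta^\top\varphi_t+R_t+e_t$. Here $e_t$ is a martingale difference with bounded conditional variance, and $|R_t|\lesssim\|\omega_t\|^{k+1}$. By the choice of $k$, $\sum_tR_t^2=O_p(1)$.

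Let $\Gamma_T=I+\sum_{t<T}\varphi_t\varphi_t^\top$ and $\Psi_T=\sum_{t<T}\varphi_te_t$. The ridge estimate satisfies $\Gamma_T(\hat\vartheta-\vartheta)=-\vartheta+\sum_{t<T}\varphi_tR_t+\Psi_T$. Therefore

$$\|\Gamma_T^{1/2}(\hat\vartheta-\vartheta)\|\le\|\vartheta\|+\Big(\sum_{t<T}R_t^2\Big)^{1/2}+\|\Gamma_T^{-1/2}\Psi_T\| .$$

The matrix $\Gamma_{t+1}$ is $\mathcal F_{t-1}$-measurable and dominates $\Gamma_t$. Also, $\varphi_t^\top\Gamma_{t+1}^{-1}\varphi_t=1-\det\Gamma_t/\det\Gamma_{t+1}$. Expanding one step at a time, as in Lai and Wei (1982), gives

$$\mathbb E\|\Gamma_T^{-1/2}\Psi_T\|^2\lesssim\mathbb E\sum_{t<T}\varphi_t^\top\Gamma_{t+1}^{-1}\varphi_t\le\mathbb E\log\det\Gamma_T\lesssim\log T .$$

The error polynomial $P=(\hat\vartheta-\vartheta)^\top\varphi$ thus satisfies

$$\|\hat\vartheta-\vartheta\|^2+\sum_{t<T}P(s_t)^2=O_p(\log T).\tag{B.7}$$

In particular, $\nabla^2P=O_p(\sqrt{\log T})$ on bounded sets.

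**• The slope of the error.** Over short windows, no rule can suppress the noise. Let $\ell=\lceil\epsilon_T^{-2}/\log T\rceil$, $\mathcal T=\{t:T/2\le t<T-\ell\}$ and $d_t=s_{t+\ell}-s_t$.

**Lemma B.2.** We have $\sum_{t\in\mathcal T}\|d_t\|^2=O_p(T\ell\beta_T^2)$. For some $c_3>0$, with probability tending to one, $\sum_{t\in\mathcal T}d_td_t^\top\succeq c_3T\ell\beta_T^2I$.

Uniformly in $t\in\mathcal T$,

$$|\nabla P(s^\star)^\top d_t|\le|P(s_{t+\ell})|+|P(s_t)|+O_p(\epsilon_T\sqrt{\log T})\,\|d_t\| .$$

Square this inequality and sum over $\mathcal T$. By (B.7), Lemma B.2 and (B.6),

$$\|\nabla P(s^\star)\|^2=O_p\Big(\frac{\log T}{T\ell\beta_T^2}+\epsilon_T^2\log T\Big)=O_p(\rho_T^2).$$

By (B.7), $\min_{t\in\mathcal T}|P(s_t)|=O_p(\sqrt{(\log T)/T})$. Comparing $P(s^\star)$ with the value at the minimizing iterate, and using (B.6), gives $P(s^\star)=O_p(\rho_T\epsilon_T)$.

**• The estimating equation.** The point $(s_t+\hat s_T)/2$ lies within $O_p(\epsilon_t)$ of $s^\star$ and within $O_p(\epsilon_T^2)$ of $s^\star+\omega_t/2$. Each entry of $\hat H$ is its Taylor polynomial plus its error polynomial. Hence, uniformly in $t<T$,

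$$\|J_t-\nabla^2\mathcal L(s^\star+\omega_t/2)\|\le O_p(1)\big(\rho_T\epsilon_t+\epsilon_t^2\sqrt{\log T}\big).$$

In particular, $T^{-1}\sum_{t<T}J_t=K^\star+o_p(1)$.

The midpoint rule gives $\nabla\mathcal L(s_t)=\nabla^2\mathcal L(s^\star+\omega_t/2)\,\omega_t+O(\|\omega_t\|^3)$. Since $3\gamma<1$, averaging and (B.6) yield

$$\frac1T\sum_{t<T}\|\nabla\mathcal L(s_t)-J_t\omega_t\|=O_p\big(\rho_T\epsilon_T^2+\epsilon_T^3\sqrt{\log T}\big)=O_p(\rho_T\epsilon_T^2).$$

Substituting into (7),

$$\tilde s_T-s^\star=-\big(K^\star+o_p(1)\big)^{-1}\big(M_T/T+O_p(\rho_T\epsilon_T^2)\big).$$

Finally, $\rho_T\epsilon_T^2\asymp T^{-(3\gamma+1/2-\beta)}\log T$, which proves the rate. This term is $o(T^{-1/2})$ when $\gamma>\beta/3$, and Lemma A.4 then gives the normal limit. ∎

## Appendix C. Proofs of Technical Lemmas

### C.1 Proof of Lemma 3.7

Each sample gradient $x\mapsto\Phi'(x)+\xi'+\xi''x$ has slope in $[\frac12,\frac32]$ and a root in $[-4,4]$. Also, $B_t\in[\frac12,\frac32]$. Once $\beta_t+\chi_t\le1/3$, the update (4) places $x_{t+1}$ between $x_t$ and that root. The finitely many earlier iterates obey a deterministic bound. This proves Assumption 3.1, and we may take $\mathcal S$ with $s^\star$ in its interior.

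Assumption 3.2 holds with all moments, and Assumption 3.3 holds with $\gamma_S=1/3$. The matrix $A_t$ is diagonal with entries at least $\bar\iota/2$. Apply Lemma A.3 with $\mathcal E$ the whole space and $\kappa=\min\{\gamma,1/4\}$. Markov's inequality then gives Assumption 3.4 uniformly. ∎

### C.2 Proof of Lemma B.1

Let $t<T$, and let $\varsigma=\operatorname{sign}(y_t)$ when $y_t\ne0$. Since $\Phi_v'(a)=a$, we have $\varsigma\Phi_v'(x_t)\ge\frac34|y_t|-a$. Jensen's inequality in $\xi''$ and the symmetry of $\xi'$ give

$$\mathbb E[(\varsigma g_t)_+\mid\mathcal F_{t-1}]\ge\mu_+-a\ge\tfrac34\mu_+ .$$

Moreover, $\beta_ta\le\mu_+\chi_t/4$. The increment $h_t=y_{t+1}-y_t$ therefore satisfies

$$\varsigma\,\mathbb E[h_t\mid\mathcal F_{t-1}]=-\frac{\bar\iota}{B_t}\Big(\beta_t\varsigma\Phi_v'(x_t)+\chi_t\,\mathbb E[(\varsigma g_t)_+\mid\mathcal F_{t-1}]\Big)\le-\bar\iota\Big(\frac{\beta_t|y_t|}2+\frac{\mu_+\chi_t}3\Big).$$

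We also have $|h_t|\lesssim\beta_t$. Let $\Theta_t=\mathbb E|y_t|^3$. The inequality

$$|y+h|^3\le|y|^3+3y|y|h+3|y|h^2+|h|^3$$

then gives, for constants $c_4,c_5>0$,

$$\Theta_{t+1}\le(1-c_4\beta_t)\Theta_t-2c_4\chi_t\mathbb Ey_t^2+c_5\big(\beta_t^2\,\mathbb E|y_t|+\beta_t^3\big).$$

By Young's inequality and $\chi_t\lesssim\beta_t$, the last term is at most $c_4\chi_t\mathbb Ey_t^2+O(\beta_t^4/\chi_t)$.

Since $t\beta_t\to\infty$, we have $(1-c_4\beta_t)/\chi_t\le1/\chi_{t-1}$ for all $t\ge t_1$, where $t_1$ does not depend on $v$ or $T$. Dividing by $\chi_t$,

$$c_4\,\mathbb Ey_t^2\le\frac{\Theta_t}{\chi_{t-1}}-\frac{\Theta_{t+1}}{\chi_t}+O\big(t^{-2(\beta-\gamma)}\big),\qquad t_1\le t<T .$$

The sum over $t$ telescopes. The terms with $t<t_1$ and the boundary term are bounded, and $\mathcal I_T\ge1$. ∎

### C.3 Proof of Lemma B.2

Define

$$X_t=\sum_{j=t}^{t+\ell-1}\beta_j\theta_j,\qquad \Lambda_t=\sum_{j=t}^{t+\ell-1}\beta_j^2\operatorname{cov}(z_j\mid\mathcal F_{j-1}).$$

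By (A.1), $d_t-X_t=\sum_{j=t}^{t+\ell-1}(\chi_ju_jz_j-\beta_jA_j\omega_j)$. Since $\delta_t\asymp\epsilon_t$, the bound (A.8) gives, for $t\in\mathcal T$,

$$\mathbb E[\|d_t-X_t\|^2\mathbf 1_{\mathcal G}]\lesssim(\ell\beta_T\epsilon_T)^2=o(\ell\beta_T^2).$$

Hence $\sum_{t\in\mathcal T}\|d_t-X_t\|^2=o_p(T\ell\beta_T^2)$. Together with $\mathbb E\|X_t\|^2\lesssim\ell\beta_T^2$, this proves the first claim.

The matrix $X_tX_t^\top-\Lambda_t$ is $\mathcal F_{t+\ell-1}$-measurable and has conditional mean zero given $\mathcal F_{t-1}$. Its $L^2$ norm is $O(\ell\beta_T^2)$ by Burkholder's inequality. Terms at distance at least $\ell$ are orthogonal, so

$$\Big\|\sum_{t\in\mathcal T}(X_tX_t^\top-\Lambda_t)\Big\|_{L^2}\lesssim\sqrt{T\ell}\;\ell\beta_T^2=o(T\ell\beta_T^2).$$

By Assumption 5.2 and Lemma A.2, with probability tending to one, $\Lambda_t\succeq\sigma_0^2\ell\beta_T^2I$ for all $t\in\mathcal T$. The second claim now follows from

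$$d_td_t^\top\succeq\tfrac12X_tX_t^\top-\|d_t-X_t\|^2I .\qquad∎$$
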